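# THE EXACT CONVERGENCE EXPONENT OF A SIMPLEX METHOD FOR COUNTABLY INFINITE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghate, Ryan, and Smith proposed a simplex method for countably infinite linear programs (CILPs). It works in a Hilbert space with weights $\delta^j$ and enters a variable of most negative reduced cost. We determine its worst-case rate of convergence when the $j$th variable is $O(\rho^j)$, where $1<\rho<1/\delta$. We use a consistent version of their assumptions, including nondegeneracy, strictly positive support, well-defined pivots, and a closed set of bases. The optimality gap after $m$ iterations is at most $m^{-p+o(1)}$, where
$$p=\frac{\log(1/(\rho\delta))}{\log\min\{\rho,\varphi\}},\qquad \varphi=\frac{1+\sqrt5}{2}.$$
For every such $\delta$ and $\rho$, we construct staircase programs showing that no larger exponent is valid.

**Key words.** countably infinite linear programs, simplex method, rate of convergence, lower bounds

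**AMS subject classifications.** 90C49, 90C05, 52B05

## 1. Introduction

Countably infinite linear programs model decisions over an unbounded horizon or state space. Simplex methods are known for nonstationary and countable-state Markov decision processes [5, 10] and for certain infinite networks [13]. Ghate, Ryan, and Smith [4] gave a method for general CILPs, posed in a Hilbert space that discounts the $j$th variable by $\delta^j$. Smith and Ryan [14] later developed a geometric method in locally convex spaces.

The main theorems of [4] and [14] assert convergence in value without a rate. The introduction of [4] remarks on how scarce rates are in this subject and recalls the example of Klee and Minty [9]. This paper finds the best rate that the framework of [4] admits, up to a factor $m^{o(1)}$.

Suppose that the variables are $O(\rho^j)$, with $1<\rho<1/\delta$, and that assumptions (H1)–(H7) below hold. Let $p$ be as in the abstract.

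- On every such program, the gap at iteration $m$ is $O(m^{-p}\log^p m)$. The logarithm can be dropped if $\rho\le\varphi$ (Theorem 3.2).
- For every $p'>p$, some such program has gap $\Omega(m^{-p'})$ at every iteration, however ties are broken. Its iterates do not converge (Theorem 7.3).

The second statement is our main result. It concerns the entering rule of [4]: under the same assumptions, other monotone pivot sequences converge faster than every power of $m$ (Proposition 3.3).

The minimum in the exponent has a simple explanation. Only about $n$ variables matter until the gap reaches $(\rho\delta)^n$. An argument in the style of Kitahara and Mizuno [8] limits the pivots on these variables to $O(\rho^n)$. McMullen's Upper Bound Theorem [11] limits them to about $\varphi^n$.

The difficulty is to attain the smaller of these limits for every $\rho$, and hence both at once when $\rho=\varphi$. The closest earlier example is the Klee–Minty variant in [7], which attains the first limit in finite dimensions at $\rho=\sqrt2$. Attaining the second is related to Klee's monotone upper bound problem [12], where the classical constructions [1] fall exponentially short. Long paths in finite polytopes would not suffice here. The variables must grow essentially no faster than the path length, and all bases of one infinite program must be well conditioned.

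Our program is a counter whose digits are vertices of polars of cyclic polytopes. Counters are standard in simplex lower bounds (see [3]), and Fearnley and Savani [2] drive logic gates with a clock under the same entering rule. Our stages are joined as in the deformed products of Amenta and Ziegler [1]. To reach the sharp exponent, we let many digits share one scratch memory and one controller, and we keep the controller from affecting the growth of the variables.

Section 2 states the assumptions, and Section 3 proves the upper bounds. Section 4 gives a criterion for a staircase program to meet the assumptions. Sections 5 and 6 build the counter, and Section 7 follows the simplex method on it. Two technical proofs are in the appendices.

## 2. Preliminaries

Fix $\delta\in(0,1)$ and $\rho\in(1,1/\delta)$, and put $\gamma=\rho\delta$. Let $H$ and $Y$ be the Hilbert spaces of real sequences with $\|x\|_H^2=\sum_j\delta^{2j}x_j^2$ and $\|y\|_Y^2=\sum_i\beta^{2i}y_i^2$. The number $\beta\in(0,1)$ may depend on the program. We study
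$$\text{(P)}\qquad f^*=\min\{c^\top x: Ax=b,\ x\ge0\},$$
with feasible set $\mathcal F$. The **basis** $B(x)$ of an extreme point $x$ is its support. We assume the following.

- **(H1)** $\mathcal F\neq\emptyset$, and there is an $R$ with $x_j\le R\rho^j$ for all $x\in\mathcal F$ and all $j$.
- **(H2)** $\sum_j c_j^2/\delta^{2j}<\infty$.
- **(H3)** $A:H\to Y$ is bounded.
- **(H4)** For every extreme point $x$, the restriction $A_B$ of $A$ to vectors of $H$ supported on $B=B(x)$ is a bijection onto $Y$.
- **(H5)** There is a $\sigma>0$ that bounds every positive component of every extreme point from below.

For $k\notin B(x)$, the **basic direction** is $d(x;k)=e_k-A_B^{-1}Ae_k$ and the **reduced cost** is $r(x;k)=c^\top d(x;k)$.

- **(H6)** For every such $x$ and $k$, a positive step along $d(x;k)$ reaches an extreme point whose basis is $B(x)$ with $k$ added and one index removed. This step is a **pivot**.
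- **(H7)** The family of bases is closed in the product topology of $\{0,1\}^{\mathbb N}$.

*Remark 2.1.* These are assumptions (A1), (A2), and (A4)–(A8) of [4] with a geometric bound on the variables, together with the conclusions of Lemma 3.4 and Theorems 4.7 and 5.6 there. We omit (A3), which requires $|a_{ij}|\le\bar a\alpha^j$ for some $\alpha<\delta$. That condition gives $\sum_{i,j}\beta^{2i}a_{ij}^2\delta^{-2j}<\infty$, so $A$ is compact and cannot be onto $Y$, as (A5) requires. Smith and Ryan [14] also report an error in [4] and propose a correction. Our proofs use no result of either paper. Our examples have finitely many nonzeros in each row, so their rows can be rescaled to satisfy (A3), at the expense of (A5), without changing any iterate.

The bounded operator $\mathrm{Id}-A_B^{-1}A$ fixes the null space of $A$. Hence
$$c^\top y-c^\top x=\sum_{k\notin B(x)}r(x;k)\,y_k\qquad(y\in\mathcal F).\tag{2.1}$$
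Boundedness also gives $r(x;k)\to0$ as $k\to\infty$. Thus either all reduced costs are nonnegative and $x$ is optimal, or a most negative one exists. The **Simplex Method** of [4] stops in the first case and pivots on a most negative reduced cost in the second. We write $x^1,x^2,\dots$ for its iterates and $\Delta_m=c^\top x^m-f^*$, with $\Delta_m=0$ after termination.

We need two facts about finite systems. Call a system of equations in nonnegative variables **nondegenerate** if the columns in the support of each solution have full row rank.

- **(F1)** Adding an inequality, with a slack variable, preserves nondegeneracy if the inequality is tight at no vertex. Indeed, the rank condition could fail only if the inequality were tight on a whole face, and every nonempty face contains a vertex.
- **(F2)** A pointed polyhedron defined by $n$ inequalities has at most $2\varphi^{n+1}$ vertices. By [11], a $d$-polytope with $n$ facets has at most $\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$ vertices. Each term is at most the Fibonacci number $\sum_i\binom{n-i}{i}\le\varphi^n$. One further inequality makes a pointed polyhedron bounded without removing vertices.

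## 3. Upper bounds

Assumption (H4) bounds each inverse basis separately. A rate requires a bound common to all bases.

**Lemma 3.1 (Uniform decay of reduced costs).** *Under (H1)–(H7), there is a $K>0$ such that $|r(x;k)|\le K\delta^k$ for every extreme point $x$ and every $k\notin B(x)$.*

The proof is a Baire category argument, given in Appendix A.

**Theorem 3.2 (Rate of convergence).** *Under (H1)–(H7), there is a $C_0$ such that the Simplex Method reaches a gap of at most $C_0\gamma^n$ within $O(\min\{\rho^n,n\varphi^n\})$ pivots. Consequently $\Delta_m=O(m^{-p})$ if $\rho\le\varphi$, and $\Delta_m=O(m^{-p}\log^pm)$ otherwise.*

*Proof.* Suppose that no reduced cost at $x$ is below $-K\delta^n$. Applying (2.1) to an optimal $y$ gives
$$c^\top x-f^*\le RK\Big(\delta^n\sum_{k\le n}\rho^k+\sum_{k>n}\gamma^k\Big)\le C_0\gamma^n.\tag{3.1}$$
In particular, the gap never exceeds $C_0$. While it exceeds $C_0\gamma^n$, the entering variable has reduced cost below $-K\delta^n$. This has two consequences.

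First, by (H5) the pivot lowers the objective by at least $\sigma K\delta^n$. So $O(\rho^n)$ iterates have gap in $(C_0\gamma^n,C_0\gamma^{n-1}]$. Summing over these intervals gives the first bound.

Second, by Lemma 3.1 the entering index is at most $n$. The number of basic indices in $\{1,\dots,n\}$ therefore never falls, and it rises whenever the leaving index exceeds $n$. So the iterates split into at most $n+1$ stretches, in each of which the set $Z$ of nonbasic indices above $n$ is fixed. Consider
$$\Pi=\{y\in H:Ay=b,\ y_Z=0,\ y_1,\dots,y_n\ge0\}.\tag{3.2}$$
For any iterate $x$ of the stretch, (H4) shows that a point of $\Pi$ is determined by its components in $\{1,\dots,n\}\setminus B(x)$. Thus $\Pi$ is finite-dimensional, and the iterates are distinct vertices of it. Now (F2) gives the second bound. ∎

**Proposition 3.3 (Other entering rules).** *Under (H1)–(H7), from every extreme point there is a pivot sequence with nonincreasing objective values whose gap is $O(m^{-s})$ for every $s>0$.*

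*Proof.* Kalai proved that on a polytope with $n$ facets and a generic linear objective, every vertex has a monotone path of length $n^{O(\log n)}$ to the optimum [6], [15, Theorem 3.10]. Perturbation gives a nonincreasing path for any objective.

Fix $n$ and form (3.2) at the current point. Truncate it by a bound on $y_1+\dots+y_n$ that is strict on $\mathcal F$. Follow Kalai's path by pivots, starting afresh whenever an index above $n$ leaves the basis. There are at most $n$ restarts. After $n^{O(\log n)}$ pivots we have $r(x;k)\ge0$ for all nonbasic $k\le n$, so (3.1) applies. Do this for $n=1,2,\dots$ in turn. ∎

## 4. Staircase programs

Our examples have stages $x_{(l)}\in\mathbb R^q$, listed consecutively, with constraints
$$A_0x_{(l)}=\Lambda^lb_0+JCx_{(l-1)},\qquad x_{(l)}\ge0\qquad(l\ge1).\tag{4.1}$$
Here $x_{(0)}=0$, $\Lambda=\rho^q$, $C$ has two rows, and $J$ has two columns. Let $Q(\xi)=\{x\ge0:A_0x=b_0+J\xi\}$.

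**Lemma 4.1.** *Let $\Xi\subset\mathbb R^2$ be a compact rectangle centered at $0$ with nonempty interior. Suppose that for every $\xi\in\Xi$, the system $Q(\xi)$ is nonempty, bounded, and nondegenerate, and $CQ(\xi)\subseteq\Lambda\Xi$. Then all the $Q(\xi)$ have the same feasible bases, and (4.1) satisfies (H1) and (H3)–(H7). Its bases are obtained by choosing one feasible basis in each stage.*

*Proof.* For a nonsingular column submatrix $B$ of $A_0$, the set $\{\xi\in\Xi:B^{-1}(b_0+J\xi)\ge0\}$ is closed. By nondegeneracy it is also relatively open, so it is empty or all of $\Xi$. By compactness, basic components lie between two positive constants. We pad vectors $B^{-1}v$ with zeros.

By induction, every feasible point has $x_{(l)}\in\Lambda^lQ(\xi)$ for some $\xi\in\Xi$. This gives (H1) and a representation
$$x_{(l)}=\sum_B\mu_B^l\,B^{-1}(\Lambda^lb_0+JCx_{(l-1)}),$$
where each $\mu^l$ is a probability vector on the feasible bases. Conversely, any sequence of such vectors defines a feasible point, which depends affinely on each $\mu^l$ separately. So the point is not extreme unless every $\mu^l$ is a point mass. In that case its support determines it, so it is extreme.

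This description gives (H5) and (H7). Replacing the basis of one stage by an adjacent feasible basis gives (H6).

If $A_0$ has $q'$ rows, choose $\beta$ with $\beta^{q'}=\delta^q$. Then (H3) is immediate. For a feasible $B$, the affine map $\xi\mapsto CB^{-1}(b_0+J\xi)$ sends $\Xi$ into $\Lambda\Xi$. By symmetry so does its linear part $T_B$. Hence $\|T_B\|\le\Lambda$ in the norm with unit ball $\Xi$.

A basis of (4.1) is block triangular. For $l>l'$, the $(l,l')$ block of its inverse is
$$B_l^{-1}J\,T_{B_{l-1}}\cdots T_{B_{l'+1}}\,CB_{l'}^{-1},$$
which has norm $O(\Lambda^{l-l'})$. Since $\Lambda\delta^q<1$, Young's convolution inequality shows that the inverse is bounded from $Y$ to $H$. This is (H4). ∎

## 5. Storing a digit

We now store about $\varphi^k$ evenly spread values in about $k$ variables. Let $k$ be large, and choose $n$ to maximize $N_0=\binom{k-n}{n}$. Then $0<2n<k$ and $\varphi^{k-1}/k\le N_0\le\varphi^k$. For reals $\alpha_1<\dots<\alpha_k$, let
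$$P^\circ=\{(f(\alpha_1),\dots,f(\alpha_k))\ge0:\ f\text{ is a monic polynomial of degree }2n\}.$$
Any $2n$ components determine $f$, and at most $2n$ vanish, so $P^\circ$ is nondegenerate. As in Gale's evenness condition [15], its vertices $v_Z$ correspond to the $N_0$ zero sets $Z$ that are disjoint unions of $n$ pairs $\{j,j+1\}$.

To **release** $j\in Z$ is to follow the edge on which $y_j$ becomes positive. Write $f(\alpha)=(\alpha-\alpha_j)\pi(\alpha)$. The edge adds positive multiples of $\pi(\alpha)/\pi(\alpha_j)$ to $f$. Since $\pi(\alpha_j)<0$ exactly when $j$ is the left member of its pair, a left root moves right and a right root moves left. The edge ends by replacing $j$ with the nearest index outside $Z$ on that side, if there is one.

Let $g(y)=\sum_{j\le k}\theta^jy_j$ with $\theta>0$ small. The slope of $g$ on an edge has the sign of the first nonzero component of the edge direction. Let $j_0$ be the least index outside $Z$. If $j<j_0$, that component is the $j$th, which is positive. If $j>j_0$, it is $\pi(\alpha_{j_0})/\pi(\alpha_j)$, and $\pi(\alpha_{j_0})<0$. Hence:

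> Releasing $j$ decreases $g$ if $j$ is a right member and $j>j_0$. Otherwise it increases $g$.

The command **push**$(\lambda)$ repeatedly releases the smallest $j\le\lambda$ that increases $g$, until there is none. The command **pull**$(\lambda)$ does the same for decreasing $g$.

**Lemma 5.1 (Writing).** *For each vertex $v_Z$ there are $2n$ commands, the last of them a push, that lead from every vertex to $v_Z$ along bounded edges.*

*Proof.* Let $j_1<\dots<j_n$ be the left members of $Z$, and put $j_{n+1}=k+1$. For $i=n,\dots,1$, apply pull$(j_{i+1}-1)$ and then push$(j_i-2i+1)$.

Suppose that pairs $i+1,\dots,n$ are in place. The pull moves only the other $2i$ indices, always downward, and it stops exactly when they are $\{1,\dots,2i\}$. During the push they form an interval $\{a,\dots,a+2i-1\}$. While $a\le j_i-2i+1$, the index $a$ is replaced by $a+2i$, which is below $j_{i+1}$. The push therefore stops with pair $i$ at $\{j_i,j_i+1\}$. ∎

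**Lemma 5.2 (Codes).** *For suitable $\alpha_j$, there are an affine function $t$ and $N\ge N_0/2$ vertices $v_1,\dots,v_N$ whose values $t_a=t(v_a)$ satisfy*
$$t_1=0,\qquad t_{a+1}-t_a\ge3,\qquad t_N\le6k^2N_0.$$

*Proof.* The sum of the roots of $f$ is an affine function on $P^\circ$. Draw the $\alpha_j$ independently and uniformly from $(j-1,j)$. The root sums of two distinct vertices are within $1/(2N_0)$ of each other with probability at most $1/N_0$. So some outcome has at most $N_0/2$ such pairs. Discard one vertex from each pair, multiply the root sum by $6N_0$, and translate. ∎

We call $a\in\{1,\dots,N\}$ a **code**, and put $\Theta=t_N+3$.

Choose $\Gamma$ above all vertex values of $g$, and add the inequality $g\le\Gamma$ to $P^\circ$. By (F1), this gives a nondegenerate polytope $P=\{y\in\mathbb R^{k+1}_+:Ey=e\}$. It retains all vertices and bounded edges of $P^\circ$. The functions
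$$g_1=1+g,\qquad g_2=1+\Gamma-g,\qquad g_3=1$$
are at least $1$ on $P$. The affine hull of $P$ misses the origin, so we may regard $t$ and the $g_\nu$ as linear forms.

## 6. The counter

**6.1. Switches and memories.** A stage consists of **nodes**. Each node $w$ has a supply $b_w>0$ and a symbol $V_w$, which will be a dual value. Each variable $j$ carries a linear **expression** $\sum_wa_{wj}V_w$, which is zero unless specified. The **inflow** of $w$ is $z_w=\sum_ja_{wj}x_j$. In stage $l$, all constant terms in the equations are multiplied by $\Lambda^l$, as in (4.1).

A **switch** $w$ has at most three variables, called its **options**, and the equation
$$\sum_{j\text{ an option of }w}x_j=b_w+z_w.$$
A **gate** is a switch with an option *off*, whose expression is $0$, and an option *on*.

A **memory** $w$ has variables $y\in\mathbb R^{k+1}$ and $s_\nu,s'_\nu,s''_\nu$ for $\nu=1,2,3$. Its equations are
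$$Ey=(\eta+z_w)e,\qquad s_\nu+s_\nu'=g_\nu(y),\qquad s_\nu+s_\nu''=\eta K_\nu,\tag{6.1}$$
where $\eta>0$ is a supply common to all memories.

Regard $z_w\ge0$ for a moment as a variable. Without its last three equations, (6.1) is nondegenerate, because $P$ is nondegenerate and $g_\nu(y)>0$. By (F1), we can choose $K_\nu>\max_Pg_\nu$ so that all of (6.1) is nondegenerate. The choice does not depend on $\eta$.

**6.2. One stage.** Put $D=kN$ and $T=2n+2$. Once the stage size $q$ has been fixed, we put $\varepsilon=\delta^q/2$.

A stage has $D$ digits, with memories $M_1,\dots,M_D$, and a **scratch** memory $M_0$. Its switches are listed below from senior to junior. We write $I^+$ and $W^+$ for the nodes $I$ and $W$ of the next stage. A constant in an expression stands for that constant times the **unit** $u=-V_I$.

1. The **driver** $I$ has options *live* and *spent*, both with expression $V_{I^+}$. In stage $l$, *live* has cost $(1-\varepsilon)\varepsilon^l$. These are the only nonzero costs.
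2. For $i=D,\dots,1$, digit $i$ has two **registers** $U_i^0,U_i^1$, followed by a gate $F_i$ called its **flag**. Put $S_i=V_{W^+}+\sum_{j\ge i}V_{F_j}$ for $1\le i\le D+1$. Register $U_i^\iota$ has three options:
$$\textit{memory}:V_{M_i},\qquad\textit{scratch}:V_{M_0}+1+\iota,\qquad\textit{reset}:\Theta S_{i+1}.$$
 The *on* expression of $F_i$ is $2(V_{U_i^1}-V_{U_i^0})-1$.
3. The **relay** $W$ has one option, with expression $S_1$.
4. The **controller** consists of gates and $T$ **clock cells**, in a fixed order of seniority. Its expressions involve only more senior switches. It is specified in Lemma 6.2.

In each memory, the expression of $y_j$ is the $j$th coefficient of $t$, times $u$. The expression of $s_\nu$ is a signal $G_\nu$ supplied by the controller.

The previous stage affects only the inflows of $W$ and $I$. Taking these two contributions as $\xi$ puts the program in the form (4.1).

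**Definition 6.1.** *A set of columns of a stage is **regular** if it has the following form.*

- *It contains one option of each switch, said to be **selected**.*
- *In each memory it contains the support of some $v_Z$, all the $s''_\nu$, and exactly one of $s_\nu,s'_\nu$ for each $\nu$. If it contains $s_\nu$, then **clutch** $\nu$ is **engaged**.*
- *No register selects a memory, including $M_0$, that has an engaged clutch.*

For a regular set, let the value $V_w$ of a switch be the expression of its selected option minus that option's cost. A memory at $v_Z$ has value $\psi(v_Z)$, where
$$\psi=ut+\sum_{\nu\text{ engaged}}G_\nu g_\nu.$$
By the last condition of Definition 6.1, these definitions are not circular. Define the **gain** of a variable outside the set as follows.

- For an option of $w$, it is the expression minus the cost minus $V_w$.
- For $s_\nu$ it is $G_\nu$, and for $s_\nu'$ it is $-G_\nu$.
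- For $y_j$, it is the slope of $\psi$, per unit of $y_j$, on the edge releasing $j$.

These are the negatives of the reduced costs given by the following row multipliers. Use $V_w$ for a switch. For the three groups of equations in (6.1), use the simplex multipliers of $\psi$ at $v_Z$, then $G_\nu$ or $0$ according to whether clutch $\nu$ is engaged, and then $0$.

From now on, values and gains are measured in multiples of the unit, which will always be positive. A gate is **settled** if neither option has positive gain. Its value is then the positive part of its *on* expression. The input $S_{D+1}=V_{W^+}$ will always lie in the finite set
$$\mathcal S=\{0,1,-1\}\cup\{2(t_{a+1}-t_a)-3:a<N\}.$$

**6.3. The controller.** Let $\kappa$ be a large number, fixed in Section 7. The **script** for code $a$ is the following list of signals $(G_1,G_2,G_3)$.

- Steps $0$ and $T$ are the **idle** signal $(-1,-1,-\kappa^{2k+4})$.
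- Step $1$ is $(-1,-1,1)$.
- Steps $2,\dots,T-1$ encode the commands of Lemma 5.1 for $v_a$. We encode push$(\lambda)$ as $(\kappa^{2\lambda+1},-1,-\kappa^{2k+2})$ and pull$(\lambda)$ as $(-1,\kappa^{2\lambda+1},-\kappa^{2k+2})$.

The controller first computes $\bar S_i=\min\{1,S_i\}$, using one gate for each $i$. Every clock cell has an option *off*, with expression $0$, and an option *on*, with expression $1-2\bar S_1$. Clock cells are not counted as gates. Put
$$\tau=T\bar S_1+\sum_{\text{cells }w}V_w.$$
Thus $\tau$ counts the cells that are on when $\bar S_1=0$, and the cells that are off when $\bar S_1=1$.

**Lemma 6.2 (Controller).** *There is a controller with $O(D)$ gates, the implied constant being absolute, that behaves as follows. Suppose that a regular set has all gates settled, input in $\mathcal S$, and all $\bar S_i\in\{0,1\}$.*

*(a) If $\tau\in\{0,T\}$, every memory receives the idle signal.*

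*(b) Suppose that $\bar S_1=0$ and $V_{U_i^0}=t_{a_i}$ for all $i$. Then $M_0$ receives step $\tau$ for code $a_i$, where $i$ is the least index with $a_i<N$. If there is no such index, $M_0$ is idle. All other memories are idle.*

*(c) Suppose that $\bar S_1=1$. Then $M_0$ is idle, as is each $M_i$ with $\bar S_i=0$. If $\bar S_{i+1}=1$, then $M_i$ receives step $\tau$ for code $1$. If $\bar S_{i+1}=0$, $\bar S_i=1$, and $V_{U_i^0}=t_a+1$ with $a<N$, then $M_i$ receives step $\tau$ for code $a+1$.*

The proof is in Appendix B.

The stage now has $q_0=D(k+O(1))$ variables. Let $q\ge q_0$ be the least integer with
$$\Lambda=\rho^q\ge4(32\Theta)^D.\tag{6.2}$$
Pad the stage to $q$ variables with isolated one-option switches of supply $1$.

**6.4. Supplies.** The next lemma shows that the growth factor (6.2) is enough, however large the coefficients of the controller are.

**Lemma 6.3.** *The supplies can be chosen so that the hypotheses of Lemma 4.1 hold and every regular set is a feasible basis.*

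*Proof.* Call $b_w+z_w$ the *total* of a switch $w$. We choose supplies from junior to senior, keeping all totals positive and bounded.

*Controller.* Its switches receive inflow only from more junior controller switches and from the variables $s_\nu\le\eta K_\nu$. Start with $\eta=1$, and give each switch a supply exceeding the largest possible absolute value of its inflow. Then multiply $\eta$ and these supplies by a small common factor. We can thus ensure that $\eta K_\nu<1$. We can also ensure that the controller and the $s_\nu$ together contribute at most $1$, in absolute value, to the inflow of any node outside the controller.

*Digits.* Suppose that $|\xi_W|\le1$, and take $b_W=2$. The total of $W$ lies in $[1,3]$. Put $X_i=4(32\Theta)^{i-1}$. Give $F_i$ supply $2X_i$, and give both registers of digit $i$ supply $8X_i$.

We claim that $|z_{F_i}|\le X_i$, which is clear for $i=1$. If it holds for $i$, the total of $F_i$ lies in $[X_i,3X_i]$. Each register of digit $i$ then has total in $[X_i,15X_i]$. Therefore
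$$|z_{F_{i+1}}|\le4+30\Theta(X_1+\dots+X_i)\le X_{i+1}.$$
The same estimate bounds the inflow sent to $W^+$ by $X_{D+1}\le\Lambda$. The inflows of the memories are nonnegative and bounded, so their variables are bounded.

*Driver.* Let $\bar z>0$ bound the absolute inflow to $I$ from its own stage. Take $b_I=3\bar z$ and $\Xi=[-1,1]\times[-\bar z,\bar z]$. The total of $I$, which is the inflow sent to $I^+$, lies in $[\bar z,5\bar z]$. Hence $Q(\xi)$ is bounded and $CQ(\xi)\subseteq\Lambda\Xi$.

*Nondegeneracy.* Let $x\in Q(\xi)$, and take row multipliers that annihilate the columns of $A_0$ in its support. Write $V_w$ for the multiplier of a switch. For a memory, write $V_w$ for the inner product of $e$ with the multipliers of its first group of equations. The symbols $V_{I^+}$ and $V_{W^+}$ do not occur in $A_0$.

We show that all switch multipliers vanish, working from senior to junior and using the largest option of each switch. This option is positive. The conclusion is immediate unless it is the *memory* or *scratch* option of a register. In that case the option is at least $1$, so the memory $w$ concerned has $z_w\ge1$. Then $g_\nu(y)\ge1>\eta K_\nu$, so every $s_\nu'$ is positive. The second group of multipliers in (6.1) therefore vanishes. Summing the conditions for the columns $y_j$ with weights $y_j$ gives $(\eta+z_w)V_w=-V_I\,t(y)=0$. So the multiplier of the register vanishes too.

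The multipliers of each memory now annihilate its support columns in (6.1). They also annihilate the column of $z_w$ if $z_w>0$, because some register option leading to $w$ is then positive. They vanish by the nondegeneracy of (6.1).

*Regular sets.* In a memory with an engaged clutch, put $y=\eta v_Z$. Its engaged variables $s_\nu=\eta g_\nu(v_Z)$ are below $\eta K_\nu$. All other $s_\nu$ are zero. Next solve for the switches other than $I$ from junior to senior, then for the remaining memories, and then for $I$. The estimates above make every variable of the regular set positive. The set has as many columns as $A_0$ has rows, so by nondegeneracy it is a feasible basis. In particular, $Q(\xi)\ne\emptyset$. ∎

## 7. The lower bound

**7.1. Scaling.** Multiply each column and its cost by a positive **weight**. This only changes the units of the variables. Our weights lie between two positive constants, so (H1) and (H3)–(H7) are preserved. Assumption (H2) holds because $\varepsilon=\delta^q/2$. The **score** of a variable is its weight times its gain. Once the units of the stages are taken into account, the Simplex Method enters a variable of largest score.

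Call the *memory* and *scratch* options **transfers**. List them by increasing digit, and within digit $i$ in the order
$$U_i^0\text{ to scratch},\quad U_i^1\text{ to scratch},\quad U_i^1\text{ to memory},\quad U_i^0\text{ to memory}.$$
Put $\omega=(2\Theta)^{-4D-1}$. The weights in stage $l$ are as follows.

| Variables | Weight |
|---|---|
| options of gates, including flags | $\Omega_1$ |
| **urgent** variables: $s_1,s_2,s_3,s_1',s_2'$ and the reset options | $\Omega_2$, doubled for the reset of $U_i^0$ |
| $y_j$ | $\kappa^{-2j}$ |
| $s_3'$ | $\kappa^{-2k-3}$ |
| transfers, in the listed order | $(2\Theta)^{-1},\dots,(2\Theta)^{-4D}$ |
| *on* option of the last clock cell | $(1+2^{-l})\omega$ |
| *spent* option of the driver | $\omega/(1-\varepsilon)$ |
| all others | $1$ |

First fix $\kappa$ as in Lemma 7.1 below. There are finitely many regular sets and inputs in $\mathcal S$. We can therefore choose $\Omega_1\gg\Omega_2\gg1$ so that a positive gate score exceeds all non-gate scores, and a positive urgent score exceeds $1$ and all scores in the lower rows of the table.

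**Lemma 7.1 (Running a script).** *The following holds for large $\kappa$. Suppose that a memory, selected by no register, starts at a code vertex with no clutch engaged and receives the script for code $a$. Suppose that its pivots follow the largest score and that each step lasts until none of its scores exceeds $1$.*

*After step $T-1$, the memory is at $v_a$, its value is at most $-2$, and all its scores are below $\omega$. After step $T$, it is at $v_a$ with no clutch engaged. Whenever it has no positive urgent score, its value is at most $t_N+1$. Moreover, any idle memory with no clutch engaged has all scores below $\omega$.*

*Proof.* Step $1$ engages clutch $3$, which adds $1$ to the value. During a command, $s_3'$ has score $1/\kappa$, so this clutch stays engaged. Urgent pivots engage clutch $1$ for a push or clutch $2$ for a pull, and disengage the other. The value is then $O(\kappa^{2k+1})-\kappa^{2k+2}\le-2$.

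Write $\partial_j$ for the slope on the edge releasing $j$. During a command with parameter $\lambda$, the score of $y_j$ is
$$\kappa^{-2j}\big(\partial_jt\pm\kappa^{2\lambda+1}\partial_jg\big),$$
with the plus sign for a push. For $j>\lambda$ this is $O(1/\kappa)$. For $j\le\lambda$ it has the sign of $\pm\partial_jg$ and magnitude of order $\kappa^{2(\lambda-j)+1}$. So the pivots carry out the command exactly, and Lemma 5.1 applies.

Outside the commands, the scores of the $y_j$ are $O(\kappa^{-2})$. In step $T$, clutch $1$ is disengaged urgently, and $s_3'$ enters with score $\kappa$. Since $\omega$ does not depend on $\kappa$, all the claims hold for large $\kappa$. ∎

**7.2. The run.** A digit **holds** code $a$ if its memory is at $v_a$ with no clutch engaged, its flag is off, and both registers select *memory*. When $a=1$, both may instead select *reset*.

A stage is **at rest** if its input is $0$, its gates are settled, every digit holds a code, and one of the following applies.

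- It is **waiting**: all clock cells except the last are on. If some code is below $N$, the scratch memory has completed step $T-1$ of the script in Lemma 6.2(b). Otherwise it is at some $v_a$ with $a<N$ and has no clutch engaged.
- It is **full**: all codes equal $N$, all cells are on, and the scratch memory is at some $v_a$ with $a<N$ and has no clutch engaged.

At rest, no register option has positive gain. By Lemma 7.1, every score is below $\omega$, with two exceptions. The last cell of a waiting stage has score $(1+2^{-l})\omega$, and a live driver has score $\omega$. The **count** is the integer whose base-$N$ digits are the codes minus one. Earlier stages and smaller $i$ are less significant.

Initially every stage is waiting, every code is $1$, and every driver is live. **Epoch** $h$ is the period in which exactly the drivers of stages $1,\dots,h-1$ are spent. The unit of stage $l$ is then $\varepsilon^{\max\{l,h\}}$. So stages $1,\dots,h$ share a unit. Relative to it, scores in later stages are multiplied by at most $\varepsilon<1/2$, and those of resting stages are below $\omega$.

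In every basis below, all but finitely many stages are in their initial state, with $V_W=0$. The multipliers of stage $l$ are then $O(\varepsilon^l)$, so they define a bounded functional on $Y$. The gains are therefore the negatives of the true reduced costs of the unscaled CILP. Every exchange described below leads to regular sets. By Lemmas 4.1 and 6.3, it is the pivot determined by its entering variable.

**Lemma 7.2 (Counting).** *Suppose that in epoch $h$ all stages are at rest and those after $h$ are in their initial state. Let $l$ be the first stage that is not full.*

*(a) If $l>h$, the next pivot begins epoch $h+1$ and leaves all stages at rest.*

*(b) If $l\le h$, then after finitely many pivots in stages $1,\dots,l$, all stages are again at rest in epoch $h$. Either stage $l$ has become full and the count is unchanged, or the count has increased by one.*

*Proof.* In case (a), the driver of stage $h$ has the largest score. Spending it only rescales the unit of stages $1,\dots,h$.

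In case (b), the last cell of stage $l$ has the largest score and turns on. If all codes of that stage equal $N$, it is full once its gates settle. Otherwise let $i$ be its first digit with code $a<N$. Call the less significant digits, in this and earlier stages, *lower*. They all hold $N$.

We use two priorities throughout. First, after any pivot the gates settle before anything else moves. This takes finitely many pivots, since only finitely many bases are involved. In the phases below, only flag $F_i$ of stage $l$ is ever on and its value stays in $\mathcal S$, so the choice of $\Omega_1$ and $\Omega_2$ applies.

Second, when no gate or urgent variable has positive score, registers have nonnegative values and memories have values at most $t_N+1$. A transfer then has gain at most $\Theta$ and score at most $1/2$. It must wait for all clock pivots of score $1$, and these must wait for each script step to finish. A transfer with gain at least $1$ beats all later transfers of its stage, and its score exceeds $2\omega$.

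*Phase 1: digit $i$ moves to scratch.* Now $\tau=T$, so the clutches of $M_0$ disengage and $V_{M_0}=t_a$. Lower digits have value $t_N>t_a+2$ and do not move. Register $U_i^0$ moves to scratch with gain $1$. The flag's *on* expression is then $-3$, so it stays off. Next $U_i^1$ moves with gain $2$. The flag turns on with value $1$.

*Phase 2: lower digits reset.* Each lower reset option has gain $\Theta-t_N=3$. These options are urgent, and in each digit the one for $U^0$ precedes the one for $U^1$. Thus every lower flag stays off. Meanwhile, stages $1,\dots,l$ have $\bar S_1=1$ and $\tau=0$, so their memories are idle.

*Phase 3: memories are rewritten.* The cells of stages $1,\dots,l$ turn off, each with score $1$. No register selects $M_i$ or the memory of a lower digit. By Lemmas 6.2(c) and 7.1, $M_i$ moves to $v_{a+1}$ and the lower memories move to $v_1$. At the end, no clutch in these stages is engaged.

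*Phase 4: digit $i$ returns.* Lower registers have value at least $\Theta$ and no positive gain. Register $U_i^1$ moves to memory with gain $t_{a+1}-t_a-2\ge1$. The flag stays on with value $2(t_{a+1}-t_a)-3\ge3$, and all signals in these stages stay idle. Then $U_i^0$ follows. The flag's value becomes $-1$, and it turns off. Digit $i$ now holds $a+1$, and all lower digits hold $1$.

*Phase 5: the clocks rewind.* Stages $1,\dots,l$ now have $\bar S_1=0$ and $\tau=0$. In each, all cells except the last turn on with score $1$. No scratch memory is selected. By Lemmas 6.2(b) and 7.1, these stages end up waiting.

The input of stage $l$ and all later stages has not changed, so the later stages remain at rest. ∎

**Theorem 7.3 (The exponent is optimal).** *Let $0<\delta<1$, $1<\rho<1/\delta$, and $p'>p$. There are a staircase CILP satisfying (H1)–(H7), an initial extreme point, and a constant $c_0>0$ such that every run of the Simplex Method from that point satisfies*
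$$\Delta_m\ge c_0\,m^{-p'}\qquad\text{for all }m\ge1.$$
*Moreover, the iterates do not converge, even componentwise.*

*Proof.* Costs are nonnegative, and spending all drivers is feasible, so $f^*=0$. Put $L=N^D$. By Lemma 7.2, the driver of stage $h$ stays live until the count reaches $L^h-1$. This takes at least $L^h-1$ pivots. Its total before scaling is at least $\bar z\Lambda^h$. Hence, for $h\ge1$ and $m\le L^h$,
$$\Delta_m\ge(1-\varepsilon)\bar z\,(\varepsilon\Lambda)^h=(1-\varepsilon)\bar z\,(\gamma^q/2)^h.$$
Taking the least such $h$ gives $\Delta_m\ge c_0m^{-p_k}$, where
$$p_k=\frac{q\log(1/\gamma)+\log2}{\log L}.$$

Let $k\to\infty$. By Lemma 5.2, both $\log N$ and $\log\Theta$ equal $k\log\varphi+O(\log k)$. Since $q_0=D(k+O(1))$, the definition (6.2) gives
$$\frac q{\log L}\longrightarrow\max\Big\{\frac1{\log\varphi},\frac1{\log\rho}\Big\}.$$
Thus $p_k\to p$, and we may fix $k$ with $p_k\le p'$.

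Finally, each clock option of stage $1$ enters and leaves the basis infinitely often. By (H5), that component has no limit. ∎

## 8. Conclusion

Under (H1)–(H7), the worst-case convergence exponent of the method of [4] is exactly $p$. For $\rho<\varphi$, the number of pivots is limited by the sizes of the variables. For $\rho>\varphi$, it is limited by the number of available vertices. Our examples also show that convergence of a subsequence of iterates cannot be strengthened to convergence of the whole sequence.

We have not determined whether the logarithm in Theorem 3.2 is needed. For uniformly bounded variables, that theorem applies with every $\rho\in(1,1/\delta)$ and gives a rate faster than any power of $m$. Our arguments do not identify that rate.

## Appendix A. Proof of Lemma 3.1

*Compactness.* By (H1) and (H3), $\mathcal F$ is compact in $H$. Let $\mathcal E$ be its set of extreme points. By (H7), any sequence in $\mathcal E$ has a subsequence that converges to some $y\in\mathcal F$ and whose bases converge to some $B(x)$ with $x\in\mathcal E$. Then $y$ is supported in $B(x)$, so $y=x$ by (H4). Thus $\mathcal E$ is compact. By (H5), each set $\mathcal E_k=\{x\in\mathcal E:x_k=0\}$ is open and closed in $\mathcal E$.

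*Continuity.* For $x\in\mathcal E_k$, let $x'$ be the result of entering $k$. The directions $d(x;k)=(x'-x)/x'_k$ all lie in the compact set $\{d:|d_j|\le R\rho^j/\sigma\text{ for all }j\}$.

Suppose that $x^n\to x$ in $\mathcal E_k$. Any limit point of $d(x^n;k)$ is a null vector of $A$ with $k$th component $1$, and it vanishes at the other nonbasic indices of $x$. It therefore equals $d(x;k)$. Any limit point of $(x^n)'$ is an extreme point lying a positive step from $x$ along $d(x;k)$, so it equals $x'$. Thus directions, reduced costs, and pivots are continuous on $\mathcal E_k$.

*Reachability.* We claim that from any $x\in\mathcal E$, finitely many pivots reach any given neighborhood of any $y\in\mathcal E$. Use the auxiliary costs $(\delta/2)^j$ for $j\notin B(y)$ and $0$ otherwise. Their unique minimizer is $y$. Run the Simplex Method from $x$ with these costs.

If it stops, it stops at $y$. Otherwise the most negative reduced costs tend to zero, since steps have length at least $\sigma$ and the objective is bounded. By continuity, every limit point of the iterates has nonnegative reduced costs. By (2.1), it equals $y$. This proves the claim.

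*Uniformity.* Let
$$\mathcal K(x)=\sup_{k\notin B(x)}\delta^{-k}\|d(x;k)\|_H,$$
with value $0$ if there is no nonbasic index. This function is finite by (H3), (H4), and the bounded inverse theorem. It is lower semicontinuous by the continuity just proved. By the Baire category theorem, it is bounded on some nonempty open subset of $\mathcal E$.

If $x'$ arises from $x$ by entering $k$, then for every other nonbasic index $j$ of $x$,
$$d(x;j)=d(x';j)-d_k(x';j)\,d(x;k).$$
Consequently,
$$\mathcal K(x)\le\big(1+\mathcal K(x')\big)\big(1+\delta^{-k}\|d(x;k)\|_H\big).$$
Since pivots are continuous, $\mathcal K$ is bounded near $x$ whenever it is bounded near $x'$. By reachability it is locally bounded everywhere, and by compactness it is bounded. The lemma now follows from (H2). ∎

## Appendix B. Proof of Lemma 6.2

A settled gate with *on* expression $x$ has value $[x]_+=\max\{x,0\}$. We use two devices.

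*Lookup.* Any function on a finite set of tuples can be computed with one gate per tuple. Choose a linear combination that separates the tuples, and interpolate piecewise linearly.

*Multiplication by a bit.* If $\chi\in\{0,1\}$ and $|x|\le B$, then
$$\chi\cdot x=[x-B(1-\chi)]_+-[-x-B(1-\chi)]_+.$$
A suitable $B$ always exists, because each expression built so far takes finitely many values over regular sets and inputs in $\mathcal S$. All products below use this device.

We have $\bar S_i=S_i-[S_i-1]_+$. Define
$$\mu_i=[V_{U_i^0}-t_N+1]_+,\qquad \chi_i=\Big[1-\mu_i-\sum_{j<i}(1-\mu_j)\Big]_+,$$
$$\zeta=\sum_i\chi_i\cdot(V_{U_i^0}+1),\qquad\zeta'=\sum_i(\bar S_i-\bar S_{i+1})\cdot V_{U_i^0}.$$
In case (b), $\mu_i$ indicates that $a_i=N$, and $\chi_i$ indicates the first digit with $a_i<N$. So $\zeta=t_{a_i}+1$ for that digit, and $\zeta=0$ if there is none. With settled flags, $\bar S_i$ is nonincreasing in $i$. Thus $\zeta'=t_a+1$ in the last situation of case (c).

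Build lookups for the following functions of $0\le\tau\le T$.

- $\Phi(t_a+1,\tau)$ is step $\tau$ of the script for $a$ minus the idle signal, and $\Phi(0,\tau)=0$.
- $\Phi'(t_a+1,\tau)=\Phi(t_{a+1}+1,\tau)$ for $a<N$.
- $\Phi''(\tau)=\Phi(1,\tau)$.
- $\chi(\tau)$ is $1$ if $0<\tau<T$, and $0$ otherwise.

These lookups are shared by all digits and use $O(NT)=O(D)$ gates. Send to $M_0$ the signal
$$\text{idle}+\chi(\tau)\cdot\big((1-\bar S_1)\cdot\Phi(\zeta,\tau)\big),$$
and to $M_i$ the signal
$$\text{idle}+\chi(\tau)\cdot\big(\bar S_{i+1}\cdot\Phi''(\tau)+(\bar S_i-\bar S_{i+1})\cdot\Phi'(\zeta',\tau)\big).$$
Apart from the lookups, this uses $O(1)$ gates per digit. Properties (a)–(c) follow by substitution. ∎
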